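# Sharp Separate Conditions on Positive and Negative Model Curvature for a Non-monotonic Self-adaptive Trust Region Algorithm with Wolfe Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Wu, Zhou, Li and Sun proved that their trust region algorithm with non-monotonic Wolfe line search satisfies $\liminf\|g_k\|=0$ when the model matrices $B_k$ are bounded. We allow $-a_kI\preceq B_k\preceq b_kI$, with non-decreasing $a_k\ge0$ and $b_k\ge1$. Let the objective be bounded below with a Lipschitz gradient, let the sub-problems be solved exactly, and let the non-monotone weights stay away from 0 and 1. Then convergence is guaranteed if and only if $\sum 1/(b_k^p+\sqrt{a_k})=\infty$. Here $p=1$ when the step-lengths of successful iterations are bounded away from zero, and $p=2$ for arbitrary Wolfe steps on a bounded level set. For $p=1$ this condition is strictly weaker than the Powell–Toint condition. In the monotone case $a_k$ may even grow exponentially, and we find the critical base. Complexity bounds and results for inexact steps are also proved.***

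**Key words:** *non-monotonic, self-adaptive, trust region, Wolfe line search, unbounded Hessian approximations, negative curvature*

## 1. INTRODUCTION

This paper concerns the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ is continuously differentiable. At an iterate $x_k$, a trust region method obtains its trial step $d_k$ from the sub-problem

$$\min\ \phi_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd\qquad \text{s.t.}\quad \|d\|\le\Delta_k. \tag{2}$$

Here $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, the matrix $B_k$ is symmetric, and $\|\cdot\|$ is the Euclidean norm. By convergence we mean $\liminf\|g_k\|=0$.

Hei [1] let the radius change at a rate given by an R-function. Nocedal and Yuan [2] combined trust regions with backtracking, and Gertz [3] combined them with a Wolfe line search. Grippo et al. [4] introduced the non-monotonic line search. Ahookhosh and Amini [5] replaced its reference value by a convex combination with a weight $\eta_k\in[\eta_{\min},\eta_{\max}]$.

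Wu, Zhou, Li and Sun [6] joined these techniques in an algorithm that performs a non-monotonic Wolfe search at every iteration. Their main result, Theorem 8 of [6], gives convergence under four hypotheses: (H1) the level set is compact, (H2) $\|B_k\|$ is bounded, (H3) $\nabla f$ is Lipschitz continuous, and (H4) $\|d_k\|\le e\|g_k\|$ for a constant $e$.

For classical trust region methods, (H2) can be relaxed. Powell [7] allowed linear growth of $\|B_k\|$. His work and that of Toint [8] give convergence under the condition

$$\sum_{k=0}^\infty \frac1{M_k}=\infty,\qquad M_k=\max\{1,\|B_0\|,\dots,\|B_k\|\}. \tag{3}$$

Grapiglia et al. [9] and, recently, Rieussec and Bastin [10] proved convergence under (3) for wide classes of radius updates. Following Leconte and Orban [11], Diouane et al. [12] studied complexity when $\|B_k\|=O(k^q)$. They obtained the bounds $O(\varepsilon^{-2/(1-q)})$ for $q<1$ and $\exp(O(\varepsilon^{-2}))$ for $q=1$. All these conditions restrict positive and negative curvature in the same way.

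We show that for the algorithm of [6] the two signs have different thresholds. Suppose that $f$ is bounded below with a Lipschitz gradient, that (2) is solved exactly, and that

$$-a_kI\preceq B_k\preceq b_kI \tag{4}$$

with non-decreasing $a_k\ge0$ and $b_k\ge1$. Let $p=1$ if the step-lengths of successful iterations are bounded away from zero. Let $p=2$ if the Wolfe steps are arbitrary and the level set is bounded. For $0<\eta_{\min}\le\eta_{\max}<1$, we prove that convergence is guaranteed exactly when

$$\sum_{k=0}^\infty\frac1{b_k^{\,p}+\sqrt{a_k}}=\infty. \tag{5}$$

Thus negative eigenvalues may grow like $k^2$. For $\eta_k\equiv0$ they may grow like $\sigma^k$, for every base $\sigma$ below a critical value determined by the R-function. Both rates violate (3). On the other hand, the case $p=2$ shows that (3) is not sufficient when the Wolfe steps are arbitrary.

The sufficiency part is Theorem 6. It needs neither (H2) nor (H4), covers inexact steps, and includes a complexity bound. Together with Proposition 9, which allows $\eta_{\max}=1$, it contains Theorem 8 of [6].

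## 2. THE ALGORITHM

We first recall the properties of an R-function [1,6] that are used below.

**Definition 1** Let $c_1\in(0,1)$. An R-function $R_{c_1}$ is a non-decreasing function on the real line with

$$0<\beta_1\le R_{c_1}(t)\le1-\gamma_1<1\quad(t<c_1),\qquad 1<1+\gamma_2\le R_{c_1}(t)\le\beta_2\quad(t\ge c_1). \tag{6}$$

We write $r_*=\lim_{t\downarrow0}R_{c_1}(t)\in[\beta_1,1-\gamma_1]$.

For an integer $N\ge1$ and weights $\eta_k\in[\eta_{\min},\eta_{\max}]\subset[0,1]$, put

$$f_{l(k)}=\max_{0\le j\le\min\{k,N\}}f_{k-j},\qquad R_k=\eta_kf_{l(k)}+(1-\eta_k)f_k,\qquad pred_k=\phi_k(0)-\phi_k(d_k).$$

**Algorithm 1** ([6], with zero tolerance)

**Step 1** Choose $x_0$, $B_0$, $\Delta_0>0$, $0<\beta<\gamma<1$ and $0<\tau\le1/6$. Let $k=0$.

**Step 2** Stop if $g_k=0$.

**Step 3** Find $d_k$ with $\|d_k\|\le\Delta_k$ and

$$pred_k\ge\tau\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}, \tag{7}$$

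$$-g_k^Td_k\ge\tau\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}. \tag{8}$$

**Step 4** Let $\rho_k=(R_k-f(x_k+d_k))/pred_k$ and $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k>0$ satisfies

$$f(x_k+\alpha_kd_k)\le R_k+\beta\alpha_kg_k^Td_k, \tag{9}$$

$$\nabla f(x_k+\alpha_kd_k)^Td_k\ge\gamma g_k^Td_k. \tag{10}$$

**Step 5** Let $\Delta_{k+1}=R_{c_1}(\rho_k)\Delta_k$, choose a symmetric $B_{k+1}$, increase $k$ by one and return to Step 2.

The restriction $\tau\le1/6$ loses nothing, because decreasing $\tau$ weakens (7) and (8). In [6], $B_{k+1}$ comes from an unspecified quasi-Newton formula; here it is arbitrary.

Iteration $k$ is called *successful* if $\rho_k\ge c_1$. We call $d_k$ a *subspace step* if it solves (2) on a subspace containing $g_k$. Examples are the exact solution, the Cauchy step, and the solutions on Krylov subspaces generated by $g_k$.

## 3. CONVERGENCE ANALYSIS

Let $\Omega=\{x: f(x)\le f_0\}$. The analysis uses the following conditions.

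**Assumption**

**(A1)** $f\ge f_*>-\infty$ on $\Omega$, and $\nabla f$ is Lipschitz continuous with constant $L>0$ on the convex hull of $\Omega$.

**(A2)** The numbers $a_k\ge0$ and $b_k\ge1$ are such that, for some $\lambda_k\in[0,a_k]$,

$$-g_k^Td_k\ge\tau\|g_k\|\min\Big\{\Delta_k,\frac{\|g_k\|}{b_k+\lambda_k}\Big\},\qquad pred_k\ge\tau\lambda_k\|d_k\|^2. \tag{11}$$

**(A3)** Either $p=1$ and $\alpha_k\ge\bar\alpha>0$ on all successful iterations, or $p=2$ and $\Omega$ is bounded.

**(A4)** There are constants $C_0\ge0$ and $\sigma\in[1,1/r_*)$ such that $a_k\le C_0\sigma^kW_k^2$ for all $k$, where

$$W_k=\max_{0\le i\le k}\big(b_i^{\,p}+\sqrt{\eta_ia_i}\big). \tag{12}$$

Condition (A4) is automatic if $\eta_{\min}>0$, since then $a_k\le W_k^2/\eta_{\min}$. The first lemma shows that (A2) can always be met. Its second part refines the estimate of Nocedal and Yuan [2] that underlies (8).

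**Lemma 2** (i) Every run satisfies (A2) with $a_k=0$ and $b_k=\max\{1,\|B_k\|\}$.

(ii) A subspace step satisfies (7), (8) and $pred_k\ge-\frac12g_k^Td_k$. It satisfies (A2) for any $a_k\ge0$ and $b_k\ge1$ such that

$$B_k\succeq-a_kI,\qquad g_k^TB_kg_k\le b_k\|g_k\|^2. \tag{13}$$

**Proof.** Part (i) follows from (8) with $\lambda_k=0$.

For (ii), omit the index $k$. Let $\bar B$ represent the quadratic form of $B$ on the subspace, and put $\lambda=\max\{0,-\lambda_{\min}(\bar B)\}$. Then $\lambda\le\min\{a,\|B\|\}$. By the optimality conditions for (2) (see [13]), there is $\mu\ge\lambda$ such that $A=\bar B+\mu I\succeq0$ satisfies $Ad=-g$, and $\mu(\Delta-\|d\|)=0$.

If $\mu>\lambda$, then $\Delta=\|d\|\le\|g\|/(\mu-\lambda)$. Hence $\mu\le\lambda+\|g\|/\Delta$ in all cases. The Cauchy–Schwarz inequality gives $\|g\|^4=(g^TAd)^2\le(g^TAg)(d^TAd)$. So for any $q\ge0$ with $g^TBg\le q\|g\|^2$,

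$$-g^Td=d^TAd\ge\frac{\|g\|^2}{q+\lambda+\|g\|/\Delta}.$$

Moreover, $pred=-\frac12g^Td+\frac12\mu\|d\|^2$. Taking $q=b$ gives (11) with the constant $1/2$. Taking $q=\|B\|$ gives (8) with the constant $1/3$ and (7) with the constant $1/6$. ∎

The case $p=1$ of (A3) is easy to arrange. For a subspace step and $\beta\le c_1/2$, Lemma 2 shows that $\alpha=1$ satisfies (9) on every successful iteration. The usual bracketing search, started at $\alpha=1$, then returns $\alpha_k\ge1$.

From now on we write

$$t_k=-g_k^Td_k/\|d_k\|,\qquad \delta_k=R_k-f_{k+1},\qquad h_k=f_{l(k)}-f_k .$$

Note that $R_k-f_k=\eta_kh_k\ge0$.

**Lemma 3** Under (A1), the sequence $\{f_{l(k)}\}$ is non-increasing, all iterates lie in $\Omega$, and

$$\delta_k\ge\beta(1-\gamma)t_k^2/L. \tag{14}$$

If also $\eta_{\max}<1$, then

$$\sum_k(\delta_k+h_k)\le\frac{2(N+1)(f_0-f_*)}{(1-\eta_{\max})^N}. \tag{15}$$

**Proof.** By (9), $f_{k+1}\le R_k\le f_{l(k)}$, which gives the first two claims. Inequality (14) is the classical Wolfe–Zoutendijk estimate. Indeed, (10) gives $(1-\gamma)t_k\le L\alpha_k\|d_k\|$, and (9) gives $\delta_k\ge\beta t_k\alpha_k\|d_k\|$.

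For (15), extend a finite run by repeating its last function value. For $i\ge k$ we have $f_{i+1}\le\eta_if_{l(k)}+(1-\eta_i)f_i$, so

$$f_{l(k)}-f_{i+1}\ge(1-\eta_{\max})(f_{l(k)}-f_i).$$

Since $f_{l(k+N+1)}=\max\{f_{k+1},\dots,f_{k+N+1}\}$, it follows that

$$f_{l(k)}-f_{l(k+N+1)}\ge(1-\eta_{\max})^N(f_{l(k)}-f_{k+1}).$$

The left sides sum to at most $(N+1)(f_0-f_*)$. Both $\delta_k$ and $h_{k+1}$ are at most $f_{l(k)}-f_{k+1}$, and $h_0=0$. This proves (15). ∎

Because $\sigma r_*<1$, we can fix $\bar\rho\in(0,c_1)$ with $\sigma R_{c_1}(\bar\rho)<1$. Given $\varepsilon\in(0,1]$, we call iteration $k$ *productive* if at least one of the following holds:

- (P1) $\Delta_k\le\varepsilon/(a_k+b_k)$;
- (P2) $\rho_k\ge\bar\rho$ and $\Delta_k\le\varepsilon/b_k$;
- (P3) $\rho_k\ge c_1$.

A productive iteration need not be successful. In Lemmas 4 and 5 and Theorem 6, the constants depend only on the parameters of the algorithm, $L$, $f_0-f_*$, $C_0$, $\sigma$, and $\bar\alpha$ or $\operatorname{diam}\Omega$.

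**Lemma 4** Suppose that (A1)–(A4) hold. There is $c>0$ such that every productive iteration with $\|g_k\|\ge\varepsilon$ satisfies

$$\delta_k+h_k\ge c\,\varepsilon^{2p}/W_k. \tag{16}$$

**Proof.** Omit the index $k$ and put $z=-g^Td=t\|d\|$. By (14), it suffices to obtain a bound of the form (16) for one of $\delta$, $t^2$ and $h+t^2$.

If $\Delta\le\|g\|/(b+\lambda)$, then (11) gives $t\ge\tau\varepsilon$, and we are done. This covers (P1). We may therefore assume that (P2) or (P3) holds and that

$$z\ge\tau\varepsilon^2/(b+\lambda). \tag{17}$$

Then $\rho\ge\bar\rho>0$, so $x+d\in\Omega$. Let $\Lambda=\max\{1,L/(\tau\bar\rho)\}$.

*Case 1: $\lambda<\Lambda$.* Here $z\ge\tau\varepsilon^2/((1+\Lambda)b)$. Under (P2), $t\ge z/\Delta\ge\tau\varepsilon/(1+\Lambda)$. Under (P3) with $p=1$, condition (9) gives $\delta\ge\beta\bar\alpha z$. Under (P3) with $p=2$, we have $t^2\ge z^2/(\operatorname{diam}\Omega)^2$. Each of these bounds implies (16).

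*Case 2: $\lambda\ge\Lambda$.* By (11) and (A1),

$$\tau\bar\rho\lambda\|d\|^2\le\bar\rho\,pred\le R_k-f(x+d)\le\eta h+z+\tfrac L2\|d\|^2 .$$

The last term is at most half of the left side. Put $\kappa=\tau\bar\rho/4$ and multiply by $t^2$ to get

$$2\kappa\lambda z^2\le\eta ht^2+zt^2 .$$

At least one term on the right is at least $\kappa\lambda z^2$. If $zt^2\ge\kappa\lambda z^2$, then (17) and $b,\lambda\ge1$ give

$$t^2\ge\frac{\kappa\tau\varepsilon^2\lambda}{b+\lambda}\ge\frac{\kappa\tau\varepsilon^2}{2b}.$$

If $\eta ht^2\ge\kappa\lambda z^2$, then $\eta>0$ and

$$h+t^2\ge t\sqrt h\ge z\sqrt{\kappa\lambda/\eta}\ge\frac{\tau\sqrt\kappa\,\varepsilon^2}{b\sqrt{\eta/\lambda}+\sqrt{\eta\lambda}}\ge\frac{\tau\sqrt\kappa\,\varepsilon^2}{b+\sqrt{\eta a}}.$$

Both bounds imply (16). ∎

**Lemma 5** Suppose that (A4) holds, and let $n_k$ be the number of productive iterations among $0,\dots,k$. There is a positive integer $Q$ such that

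$$k+1\le Q\big(n_k+1+\ln(W_k/\varepsilon)\big). \tag{18}$$

**Proof.** Fix $k$. There is nothing to prove if $n_k=k+1$, so let $m\le k$ be the last non-productive index. Put

$$u_1=-\ln R_{c_1}(\bar\rho),\qquad u_2=-\ln(1-\gamma_1),\qquad \theta=(1-\gamma_1)\varepsilon/W_k.$$

Then $u_1\ge u_2>0$ and $u_1>\ln\sigma$. Define

$$\psi(\Delta)=\begin{cases}u_1^{-1}\ln(\Delta/\theta),&\Delta\le\theta,\\ u_2^{-1}\ln(\Delta/\theta),&\Delta\ge\theta.\end{cases}$$

As a function of $\ln\Delta$, it is increasing and piecewise linear, with slopes $1/u_1\le1/u_2$. By (6), no iteration increases $\psi$ by more than $(\ln\beta_2)/u_2$.

We claim that every non-productive iteration $i\le k$ decreases $\psi$ by at least 1. Suppose first that $\Delta_i\ge\varepsilon/W_k$. Since (P3) fails and $(1-\gamma_1)\Delta_i\ge\theta$,

$$\psi(\Delta_{i+1})\le\psi((1-\gamma_1)\Delta_i)=\psi(\Delta_i)-1.$$

Otherwise $\Delta_i<\varepsilon/W_k\le\varepsilon/b_i$. Since (P2) fails, we have $\rho_i<\bar\rho$, so $\ln\Delta_{i+1}\le\ln\Delta_i-u_1$. The claim follows in this case too.

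There are $k-n_k$ non-productive indices below $m$. Hence

$$\psi(\Delta_m)\le\psi(\Delta_0)-(k-n_k)+n_k(\ln\beta_2)/u_2. \tag{19}$$

Since (P1) fails at $m$, we have $\Delta_m/\theta\ge W_k/(a_m+b_m)$. By (A4), $a_m+b_m\le(1+C_0)\sigma^kW_k^2$. Therefore

$$\psi(\Delta_m)\ge u_1^{-1}\ln(\Delta_m/\theta)\ge-u_1^{-1}\big(k\ln\sigma+\ln W_k+\ln(1+C_0)\big).$$

Also, $\psi(\Delta_0)$ is at most a constant times $1+\ln(W_k/\varepsilon)$. Substituting these bounds in (19) shows that $(1-u_1^{-1}\ln\sigma)k$ is at most a constant times $n_k+1+\ln(W_k/\varepsilon)$. As $u_1>\ln\sigma$, this gives (18). ∎

We can now prove the main theorem. Its final rearrangement of the sum adapts an argument of Powell [7].

**Theorem 6** Suppose that (A1)–(A4) hold and $\eta_{\max}<1$. There is a constant $C$ such that, if $0<\varepsilon\le1$ and $\|g_k\|\ge\varepsilon$ for all $k<K$, then

$$\sum_{k=0}^{K-1}\frac1{W_k}\le\frac C{\varepsilon^{2p}}. \tag{20}$$

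In particular, every infinite run with $\sum1/W_k=\infty$ satisfies

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{21}$$

**Proof.** We divide the indices $k<K$ into two classes.

First suppose that $n_k<(k+1)/(2Q)$. Then (18) gives

$$\frac1{W_k}\le\frac1\varepsilon\exp\Big(1-\frac{k+1}{2Q}\Big).$$

These indices contribute at most $6Q/\varepsilon$ to the sum.

For any other index, $j=\lceil(k+1)/(2Q)\rceil$ is at most $n_k$. So the $j$th productive index $i_j$ satisfies $i_j\le k$, and $1/W_k\le1/W_{i_j}$. Each $j$ arises from at most $2Q$ indices $k$. By Lemma 4, this class contributes at most

$$2Q\sum_{i<K,\ i\text{ productive}}\frac1{W_i}\le\frac{2Q}{c\,\varepsilon^{2p}}\sum_i(\delta_i+h_i).$$

Now (15) proves (20).

If an infinite run violates (21), then some $\varepsilon\in(0,1]$ is a lower bound for all $\|g_k\|$. Then (20) shows that $\sum1/W_k<\infty$. ∎

By Lemma 2(i), condition (3) suffices when $p=1$, and $\sum1/M_k^2=\infty$ suffices when $p=2$, for all steps allowed by Algorithm 1. For subspace steps, Theorem 6 gives the complexity orders of [12] for much larger matrices.

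**Corollary 7** Suppose that (A1) holds, (A3) holds with $p=1$, and $\eta_{\max}<1$. Let the $d_k$ be subspace steps, and let (13) hold with $b_k=O(k^q)$, where $0\le q\le1$. Assume one of the following:

(i) $a_k=O(k^{2q})$;

(ii) $a_k=O(\sigma^k)$ with $1\le\sigma<1/r_*$, and $\eta_ka_k=O(k^{2q})$ (for example, $\eta_k\equiv0$).

Then $\|g_k\|<\varepsilon$ is reached within $O(\varepsilon^{-2/(1-q)})$ iterations if $q<1$, and within $\exp(O(\varepsilon^{-2}))$ iterations if $q=1$.

**Proof.** In both cases (A4) holds and $W_k=O(k^q)$. Apply Lemma 2(ii) and (20). ∎

This gain is due to the line search. Consider the classical monotone method, which moves to $x_k+d_k$ only on successful iterations. Take $f(x)=x^2/2$, $x_0\ne0$, exact steps, and $B_k=-a_k$ with $a_k>2/c_1$. Success implies $c_1a_k\Delta_k^2/2\le|x_k|\Delta_k$, so $|x_{k+1}|\ge(1-2/(c_1a_k))|x_k|$ for all $k$. That method therefore fails whenever $\sum1/a_k<\infty$.

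We next apply Theorem 6 to quasi-Newton formulas. Let $s=x_{k+1}-x_k$, $y=g_{k+1}-g_k$ and $v=y-B_ks$. The PSB and SR1 updates are, respectively,

$$B_{k+1}=B_k+\frac{vs^T+sv^T}{\|s\|^2}-\frac{(v^Ts)ss^T}{\|s\|^4},\qquad B_{k+1}=B_k+\frac{vv^T}{v^Ts}.$$

**Corollary 8** Suppose that (A1) holds, $\Omega$ is bounded and $\eta_{\max}<1$. An infinite run satisfies (21) in each of the following cases.

(i) Every update is PSB.

(ii) Every update is either PSB, or SR1 with $v^Ts\le-\xi\|v\|\|s\|<0$, where $\xi\in(0,1]$ is fixed and $(1+1/\xi)r_*<1$. In addition, the $d_k$ are subspace steps and $\eta_k\|B_k\|=O(k^2)$.

**Proof.** The PSB update satisfies $B_{k+1}s=y$, where $\|y\|\le L\|s\|$, and it leaves the quadratic form unchanged on $s^\perp$. Suppose that $B_k\preceq bI$ with $b\ge0$. Write a unit vector as $w=\nu s/\|s\|+w'$ with $w'\perp s$. By the Cauchy–Schwarz inequality,

$$w^TB_{k+1}w\le L\nu^2+2L|\nu|\|w'\|+b\|w'\|^2\le\sqrt{b^2+3L^2}.$$

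The same argument applies to $-B_k$. Put $b_k=(M_0^2+3L^2k)^{1/2}$. In case (i), $\|B_k\|\le b_k$, so Theorem 6 applies with $p=2$, $a_k=0$ and $W_k=O(k)$.

In case (ii), the SR1 corrections are negative semidefinite, so $B_k\preceq b_kI$ still holds. A PSB update increases the norm by at most $2L$, and an SR1 update increases it by at most $(L+\|B_k\|)/\xi$. Thus

$$\|B_{k+1}\|+2L\le(1+1/\xi)(\|B_k\|+2L).$$

Theorem 6 applies with $p=2$, $a_k=\|B_k\|$, $\sigma=1+1/\xi$ and $W_k=O(k)$. ∎

When $\eta_{\max}=1$, we retain (H4) and use the standard block argument for non-monotonic searches [4,14].

**Proposition 9** Suppose that (A1) and (H4) hold and $\sum1/M_k^2=\infty$. Then an infinite run satisfies (21) for any weights $\eta_k\in[0,1]$.

**Proof.** Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. By (8) and (H4), $t_k\ge\tau\varepsilon/(\max\{1,e\}M_k)$. By (14), $f_{i+1}\le f_{l(i)}-c/M_i^2$ for some $c>0$. Taking $i=k,\dots,k+N$ gives

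$$f_{l(k+N+1)}\le f_{l(k)}-c/M_{k+N}^2.$$

Summation over $k$ contradicts (A1). ∎

We now show that the growth conditions are sharp. The examples are in $R^2$. Let $\chi:R\to[0,1]$ be a $C^\infty$ function that equals 1 on $[2,4]$ and vanishes outside $(1,5)$. We take

$$f(x)=\tfrac12\|x\|^2\quad(p=1),\qquad f(x)=\tfrac12\|x\|^2-10\chi(\|x\|)\quad(p=2). \tag{22}$$

Both functions are coercive, have a Lipschitz gradient, and satisfy $\nabla f(x)=x$ on the unit disc.

Let $0<t\le\|x_k\|\le1$ and $0<\ell\le\Delta_k$. Choose a unit vector $u$ with $g_k^Tu=-t$, and put

$$A=\frac{g_kg_k^T}{\ell t}+I-uu^T,\qquad d_k=\ell u,\qquad \alpha_k=\frac{(1-\beta)t}{\ell}.$$

We use two kinds of iteration, and call $t$ their *slope*:

- $E^+(t,\ell)$ has $B_k=A$;
- $E^-(t)$ has $\ell=\Delta_k$ and $B_k=A-\dfrac{\|g_k\|^2}{\Delta_kt}I$.

**Lemma 10** Consider a run made of these iterations. In each of them, $d_k$ is the unique solution of (2), conditions (7)–(10) hold, and

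$$\|x_{k+1}\|^2=\|x_k\|^2-(1-\beta^2)t^2. \tag{23}$$

The matrices and predicted reductions satisfy

$$E^+(t,\ell):\quad 0\prec B_k\preceq\Big(1+\frac1{\ell t}\Big)I,\qquad pred_k=\frac{\ell t}2, \tag{24}$$

$$E^-(t):\quad -\frac1{\Delta_kt}I\preceq B_k\preceq I,\qquad \frac{\Delta_k\|g_k\|^2}{2t}\le pred_k\le\frac{\Delta_k}t. \tag{25}$$

Moreover, the following statements hold.

(a) $E^+(t,\ell)$ is successful if $\ell\le t$, or if $p=2$ and $\ell=3$.

(b) An iteration with $\ell\ge6$ is unsuccessful.

(c) $E^-(t)$ is successful if the previous iteration has slope at least $t$ and $\Delta_k\le\frac12\eta_{\min}(1-\beta^2)t^3$.

**Proof.** The matrix $A$ is positive definite and $Ad_k=-g_k$. So $d_k$ is the unique minimizer of $g_k^Td+\frac12d^TAd$. For $E^-$, the model also contains a negative multiple of $\|d\|^2$, which is minimized on the boundary of the trust region, where $d_k$ lies. Hence $d_k$ is the unique solution of (2), and Lemma 2 gives (7) and (8).

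Since $x_{k+1}=x_k+(1-\beta)tu$, we obtain (23). Condition (9) follows from $(1-\beta^2)/2\ge\beta(1-\beta)$. Condition (10) follows from $g_{k+1}^Tu=-\beta t\ge-\gamma t$.

The matrix bounds follow from $0\preceq g_kg_k^T\preceq\|g_k\|^2I$ and $0\preceq I-uu^T\preceq I$. Direct calculation gives $pred_k=\ell t/2$ for $E^+$, and $pred_k=\Delta_kt/2+\Delta_k\|g_k\|^2/(2t)$ for $E^-$. This proves (24) and (25).

If $\ell\le t$, the trial point lies in the unit disc, and

$$f_k-f(x_k+d_k)=\ell t-\ell^2/2\in[\ell t/2,\ \ell t]. \tag{26}$$

If $p=2$ and $\ell=3$, then $2\le\|x_k+d_k\|\le4$. So $f(x_k+d_k)\le-2$, while $R_k\ge0$ and $\ell t/2\le3/2$. In both cases $\rho_k\ge1$ for $E^+$, which proves (a).

If $\ell\ge6$, then $\|x_k+d_k\|\ge5$ and $f(x_k+d_k)>1/2\ge R_k$. This proves (b).

Under the conditions of (c), relations (23) and (25) give

$$R_k-f_k\ge\eta_{\min}(f_{k-1}-f_k)\ge\tfrac12\eta_{\min}(1-\beta^2)t^2\ge\Delta_k/t\ge pred_k.$$

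Since $\Delta_k\le t$, (26) applies, and $\rho_k\ge1$. ∎

The series in (5) may converge even though $\sum b_k^{-p}$ and $\sum a_k^{-1/2}$ both diverge. The next construction therefore switches between the two kinds of iteration.

**Theorem 11** Fix $p\in\{1,2\}$, the R-function, $N$, $\beta$, $\gamma$ and the weights $\eta_k$. Let $a_k\ge0$ and $b_k\ge1$ be non-decreasing sequences for which (5) fails. Suppose that $\eta_{\min}>0$ or $a_k\equiv0$.

Then, for a positive multiple of the function (22) and suitable $x_0$ and $\Delta_0$, there is a run of Algorithm 1 with $\inf_k\|g_k\|>0$. This run satisfies (4), (A1), (A3) and (H4), and every $d_k$ is the unique solution of (2).

**Proof.** Dividing $f$ and all $B_k$ by the same positive constant leaves the iterates, ratios and radii unchanged and preserves (7)–(10). It therefore suffices to obtain $-Ca_kI\preceq B_k\preceq Cb_kI$ for some constant $C$.

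*Construction.* Let $\omega=\frac12\eta_{\min}(1-\beta^2)$ if $\eta_{\min}>0$, and $\omega=\frac12$ otherwise. Put $V_k=\max\{b_k^p,\sqrt{a_k}\}$, so that $\sum1/V_k<\infty$. Let $k_j$ be the first index with $V_{k_j}\ge4^j$. Since $k_{j+1}$ counts the indices with $V_k<4^{j+1}$,

$$\sum_{j\ge0}4^{-j}k_{j+1}=\sum_k\ \sum_{j:\,4^{j+1}>V_k}4^{-j}\le\frac{16}3\sum_k\frac1{V_k}<\infty.$$

Let $m_j$ be the least positive integer with $(1+\gamma_2)^{m_j-1}\beta_1^2\omega8^{-j}\ge3$. Then $m_j=O(j)$, so we can fix $J\ge4$ with

$$\sum_{j\ge J}\big(m_j2^{-j/2}+(k_{j+1}+1)4^{-j}\big)\le\tfrac34. \tag{27}$$

Start with $\|x_0\|=1$ and $\Delta_0=3$, and perform stages $j=J,J+1,\dots$. Stage $j$ is *positive* if $j=J$ or $b_{k_j}^p\ge4^j$. Otherwise it is *negative*, and then $a_{k_j}\ge16^j$.

A negative stage consists of $k_{j+1}+1$ iterations $E^-(2^{-j})$.

A positive stage has a first part of $m_j$ iterations with slope $t=2^{-j/4}$, and a second part of $k_{j+1}+1$ iterations with slope $t=2^{-j}$. Its iterations are chosen as follows.

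- If $\Delta_k\ge6/\beta_1$, use $E^+(t,6)$.
- Otherwise, in the first part, use $E^-(t)$ if $\Delta_k<\omega t^3$, and use $E^+(t,\omega t^3)$ if $\Delta_k\ge\omega t^3$.
- Otherwise, in the second part, use $E^+(t,t)$ if $p=1$, and use $E^+(t,3)$ if $p=2$.

By (23) and (27), $1/2\le\|x_k\|\le1$. All slopes are at most $1/2$, so they are admissible.

*The radii.* We show by induction that stage $j$ starts with radius at least $\beta_1\omega8^{-j}$. This is true for $j=J$.

In a negative stage, if $\Delta_k>\omega8^{-j}$, then $\Delta_{k+1}\ge\beta_1\omega8^{-j}$. If $\Delta_k\le\omega8^{-j}$, the iteration is successful by Lemma 10(c), since every earlier slope is at least $2^{-j}$. So the lower bound persists through the stage.

In a positive stage, $E^+(t,6)$ leaves a radius of at least 6. By Lemma 10(a) and (c), all other iterations are successful, except possibly an iteration $E^-$ that opens the stage. Hence the radius stays at least $\beta_1^2\omega8^{-j}$, and once it is at least 3 it stays at least 3. By the choice of $m_j$, it is at least 3 after the first part. The second part is therefore well defined, and the stage ends with radius at least 3. This completes the induction.

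It also follows that $E^-$ occurs in stage $j$ only if stage $j$ or stage $j-1$ is negative. In particular, it never occurs in stage $J$. If $a_k\equiv0$, it never occurs at all, so Lemma 10(c) is needed only when $\eta_{\min}>0$.

By Lemma 10(b), every iteration with $\Delta_k\ge6/\beta_1$ is unsuccessful. Thus $\Delta_k\le6\beta_2/\beta_1$ for all $k$. Since $\|g_k\|\ge1/2$, (H4) holds.

*The matrices.* Stage $J$ contains finitely many matrices, all positive definite, and they are covered by taking $C$ large. Let $j>J$. Every index $k$ in stage $j$ satisfies $k\ge k_j$, because the preceding stage has more than $k_j$ iterations.

An iteration $E^+(t,\ell)$ belongs to a positive stage, where $b_k\ge4^{j/p}\ge2^j$. The quantity $1/(\ell t)$ is at most $2^j$ for $\ell\in\{3,6\}$, and it equals $2^j/\omega$ for $\ell=\omega t^3$. It equals $4^j$ for $\ell=t$, which is used only when $p=1$. In all cases $1/(\ell t)\le b_k/\omega$.

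For an iteration $E^-(t)$ we have $a_k\ge16^{j-1}$, and

$$\frac1{\Delta_kt}\le\frac{16^j}{\beta_1^2\omega}\le\frac{16a_k}{\beta_1^2\omega}.$$

The required matrix bounds now follow from (24) and (25).

*Condition (A3).* For $p=2$ it holds because $f$ is coercive. Let $p=1$. A successful $E^+$ has $\ell\le t$, so $\alpha_k\ge1-\beta$. For a successful $E^-$, (25) gives

$$\frac{c_1\Delta_k}{8t}\le R_k-f(x_k+d_k)\le\frac12,$$

so $\alpha_k\ge(1-\beta)c_1/4$. ∎

**Theorem 12** Let $\eta_k\equiv0$ and $\sigma>1/r_*$. For a positive multiple of $\|x\|^2$ on $R^2$ and suitable $x_0$ and $\Delta_0$, there is a run of Algorithm 1 with $-\sigma^kI\preceq B_k\preceq I$ and $\inf_k\|g_k\|>0$. Every $d_k$ solves (2), and (A3) holds for both values of $p$.

**Proof.** Choose $\zeta<1$ with $\zeta\ge\max\{1-\gamma_1,1/(\sigma r_*)\}$. Choose $t_0>0$ with $8t_0^2<c_1$ and $t_0^2/(1-\zeta^2)\le3/4$. Let $f=\frac12\|x\|^2$, $\|x_0\|=1$ and $\Delta_0=t_0$. At iteration $k$, use $E^-(t_k)$ with $t_k=t_0\zeta^k$. By (23), $\|x_k\|\ge1/2\ge t_k$.

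If $\Delta_k\le t_k$, then (25) and (26) give $0<\rho_k\le8t_k^2<c_1$. Hence

$$r_*\Delta_k\le\Delta_{k+1}\le\zeta\Delta_k\le t_{k+1}.$$

By induction, no iteration is successful and $\Delta_k\ge t_0r_*^k$. Therefore $1/(\Delta_kt_k)\le\sigma^k/t_0^2$. Multiplying $f$ and all $B_k$ by $t_0^2$ and using (25) completes the proof. ∎

**Corollary 13** Fix $p\in\{1,2\}$, the R-function, $N$, $\beta$, $\gamma$, the weights, and non-decreasing sequences $a_k\ge0$ and $b_k\ge1$. Consider all infinite runs with exact sub-problem solutions that satisfy (A1), (A3) and (4).

(i) If $0<\eta_{\min}\le\eta_{\max}<1$, then all these runs satisfy (21) if and only if (5) holds.

(ii) If $\eta_k\equiv0$ and $a_k=O(\sigma^k)$ with $1\le\sigma<1/r_*$, then all these runs satisfy (21) if and only if $\sum b_k^{-p}=\infty$. The number $1/r_*$ cannot be replaced by a larger one.

**Proof.** Sufficiency follows from Lemma 2(ii) and Theorem 6, since $W_k\le b_k^p+\sqrt{a_k}$ in (i) and $W_k=b_k^p$ in (ii). Necessity follows from Theorem 11, applied in (ii) with the zero sequence in place of $a_k$. The last claim is Theorem 12. ∎

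## 4. CONCLUSIONS

For the algorithm of [6] with exact steps and weights bounded away from 0 and 1, condition (5) is the exact replacement for bounded model matrices under (A1) and (A3). It allows quadratic growth of negative curvature. In the monotone case, exponential growth with any base below $1/r_*$ is allowed.

Our counterexamples use freely chosen matrices, so particular quasi-Newton formulas may converge under weaker conditions. We have not determined the exact two-sided criterion when $\eta_k\equiv1$ or for general weights tending to zero. The borderline base $\sigma=1/r_*$ and the optimality of the power of $\varepsilon$ in (20) are also not settled here.
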